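# A note on short proofs of optimality conditions for smoothly constrained problems with empty limiting subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a continuously differentiable function plus a proper lower semicontinuous function $\Phi$, under continuously differentiable constraints. Andreani, Chagas, da Rosa and Secchin proved that a feasible accumulation point of a safeguarded augmented Lagrangian method satisfies a horizon Fritz–John condition, provided that the limiting subdifferential of $\Phi$ is empty there and that the values of $\Phi$ along the subsequence converge to its finite value at that point. We derive this theorem from one estimate and the definitions. The proof also identifies the multiplier: any limiting direction of the constraint violation along the subsequence will do. In addition, we shorten the proof that local minimizers with empty limiting subdifferential satisfy an approximate KKT condition. Neither argument needs the original assumption that $\Phi$ is differentiable on a punctured neighborhood.

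## 1 Introduction

This note concerns the problem

$$\min_x\ f(x)+\Phi(x)\qquad\text{s.t.}\quad h(x)=0,\ g(x)\le 0, \tag{P}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, while $\Phi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is only proper and lower semicontinuous (l.s.c.).

No KKT multiplier exists at a point $x^*$ where the limiting subdifferential $\partial\Phi(x^*)$ is empty. One can still use the Fritz–John condition of Guo and Ye [10], which involves the horizon subdifferential $\partial^\infty\Phi(x^*)$. Andreani, Chagas, da Rosa and Secchin [2] showed that a safeguarded augmented Lagrangian (AL) method attains this condition at every feasible accumulation point of this kind, provided that $\Phi(x^k)\to\Phi(x^*)$ along the subsequence. We take this result, [2, Theorem 5], as their main theorem. We also treat its companion [2, Theorem 3], on approximate KKT (AKKT) sequences at local minimizers. Both assume that $f,g,h$ are continuously differentiable and that $\Phi$ is differentiable on a punctured neighborhood of $x^*$.

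The proof of the main theorem in [2] follows the multiplier estimates of the method. It shows that they diverge, normalizes them, and verifies complementarity for the limit. The earlier analysis in [9, Theorem 3.3] ends at a sequential condition, after which such a normalization would still be needed. We work instead with the constraint violation

$$c(x):=(h(x),\,g(x)_+).$$

Near $x^*$, this vector already has the signs and the zero entries required of a multiplier. The safeguarded multipliers, $\nabla f$, the subproblem tolerance and the passage to regular subgradients together contribute one bounded error, which vanishes on rescaling. For a point $x^*$ with $\Phi(x^*)$ finite and $\partial\Phi(x^*)=\emptyset$, and with no differentiability of $\Phi$, we obtain:

- a proof of [2, Theorem 3] in which one nested family of compact sets replaces the analysis of accumulation points (Theorem 1);
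- a proof of [2, Theorem 5] that also exhibits the multiplier as an accumulation point of $c(x^k)/\|c(x^k)\|$ (Theorem 2).

The ingredients have precedents. Quadratic penalization with a localizing term, followed by normalization, is the method of McShane [12] and of Bertsekas and Ozdaglar [7]. This penalization yields AKKT sequences in [4] and, for l.s.c. objectives, in [9, Proposition 2.5], which contains the substance of Theorem 1. For smooth problems, the signs of AL multipliers are related to the constraint violation in [3], and AL and penalty methods are compared in [5]. The estimate (6) below appears in the proof of Kanzow and Krüger [11, Theorem 3.7], who follow [6]. They use it to bound the multipliers when $\Phi$ is locally Lipschitz and a constraint qualification (CQ) holds. Our observation is that, when $\partial\Phi(x^*)=\emptyset$, the same estimate produces the horizon multiplier directly.

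Section 2 contains the definitions, Section 3 the proofs, and Section 4 a summary. The proofs use no result from [2] and no theorem of nonsmooth calculus.

**Notation** We use $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $z_+$ for the componentwise positive part of $z$. The symbol $O(1)$ stands for a bounded sequence, and $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. By $x^k\to_\Phi x$ we mean that $x^k\to x$ and $\Phi(x^k)\to\Phi(x)$. Finally, $A(x)$ is the matrix with columns $\nabla h_1(x),\dots,\nabla h_m(x),\nabla g_1(x),\dots,\nabla g_p(x)$. Thus $A$ is continuous, and $\frac12\|c\|^2$ has gradient $A(x)c(x)$.

## 2 Mathematical background

### 2.1 Subdifferentials

**Definition 1** ([13, Definition 8.3]). *Let $\Phi(x)$ be finite. A vector $v$ belongs to*

- *the* regular subdifferential *$\widehat\partial\Phi(x)$ if $\Phi(y)\ge\Phi(x)+v^T(y-x)+o(\|y-x\|)$ as $y\to x$;*
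- *the* limiting subdifferential *$\partial\Phi(x)$ if $w^k\to v$ for some $y^k\to_\Phi x$ and $w^k\in\widehat\partial\Phi(y^k)$;*
- *the* horizon subdifferential *$\partial^\infty\Phi(x)$ if $t_kw^k\to v$ for some $y^k\to_\Phi x$, $w^k\in\widehat\partial\Phi(y^k)$ and $t_k\downarrow0$.*

These sets are taken to be empty where $\Phi=\infty$. Constant sequences show that $\widehat\partial\Phi(x)\subset\partial\Phi(x)$. Suppose that $\psi$ is differentiable and that $x$ is a local minimizer of $\psi+\Phi$ with $\Phi(x)$ finite. For $y$ near $x$ we have $\Phi(y)-\Phi(x)\ge\psi(x)-\psi(y)=-\nabla\psi(x)^T(y-x)+o(\|y-x\|)$, and so

$$-\nabla\psi(x)\in\widehat\partial\Phi(x). \tag{1}$$

### 2.2 The horizon Fritz–John condition for (P)

A feasible point $x^*$ satisfies the *horizon condition* if there is $(\lambda,\mu)\ne0$ such that

$$0\in\partial^\infty\Phi(x^*)+A(x^*)(\lambda,\mu),\qquad \mu\ge0,\qquad \mu_j=0\ \text{ whenever } g_j(x^*)<0. \tag{2}$$

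This is condition (2) of [2], written for continuously differentiable constraints.

## 3 Optimality under empty limiting subdifferential

We work under the following assumption.

**(H)** The functions $f,g,h$ are continuously differentiable, $\Phi(x^*)$ is finite, and $\partial\Phi(x^*)=\emptyset$.

This is hypothesis (H1) of [2], together with the finiteness assumed throughout that paper, but without the differentiability of $\Phi$.

### 3.1 Approximate optimality

For continuously differentiable $f,g,h$, the notion in [2, Definition 2] reads as follows.

**Definition 2.** *A feasible $x^*$ is an* AKKT point *if there are $x^k\to x^*$ with $x^k\ne x^*$, multipliers $(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$, tolerances $\varepsilon_k\downarrow0$, and vectors*

$$u^k\in\nabla f(x^k)+\partial\Phi(x^k)+A(x^k)(\lambda^k,\mu^k)$$

*such that $\|u^k\|\le\varepsilon_k$, $\|c(x^k)\|_\infty\le\varepsilon_k$, and $\mu_j^k=0$ whenever $g_j(x^k)\le-\varepsilon_k$.*

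**Theorem 1.** *Every local minimizer $x^*$ of* (P) *satisfying* (H) *is an AKKT point. The sequence can be chosen so that $x^k\to_\Phi x^*$.*

*Proof.* Choose a closed ball $B$ centered at $x^*$ such that $x^*$ minimizes $f+\Phi$ over the feasible points of $B$. Put

$$\psi_k(x):=f(x)+\tfrac k2\|c(x)\|^2+\tfrac12\|x-x^*\|^2,\qquad C_k:=\{x\in B\mid(\psi_k+\Phi)(x)\le(f+\Phi)(x^*)\}.$$

The sets $C_k$ are compact, decrease with $k$, and contain $x^*$. A point lying in all of them has $c(x)=0$, so it equals $x^*$ by the choice of $B$. Nested compact sets with intersection $\{x^*\}$ eventually lie in any given neighborhood of $x^*$.

Let $x^k$ minimize the l.s.c. function $\psi_k+\Phi$ over $B$. Then $x^k\in C_k$, so $x^k\to x^*$. After discarding finitely many terms, $x^k$ is interior to $B$, and (1) gives

$$x^*-x^k-\nabla f(x^k)-kA(x^k)c(x^k)\in\widehat\partial\Phi(x^k)\subset\partial\Phi(x^k). \tag{3}$$

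In particular $\partial\Phi(x^k)\ne\emptyset$, so $x^k\ne x^*$. Definition 2 now holds with $u^k:=x^*-x^k$, $(\lambda^k,\mu^k):=kc(x^k)$ and $\varepsilon_k:=\|u^k\|+\|c(x^k)\|$. Finally, $x^k\in C_k$ gives $\Phi(x^k)\le\Phi(x^*)+f(x^*)-f(x^k)$, so $\Phi(x^k)\to\Phi(x^*)$ by lower semicontinuity. □

### 3.2 Application to an augmented Lagrangian method

We restate [2, Algorithm 1], which is based on [1, 8]. The smooth part of the augmented Lagrangian at iteration $k$ is

$$\varphi_k(x):=f(x)+\frac1{2\rho_k}\Big(\|\bar\lambda^k+\rho_kh(x)\|^2+\|(\bar\mu^k+\rho_kg(x))_+\|^2\Big),$$

and its gradient is

$$\nabla\varphi_k(x)=\nabla f(x)+A(x)\big(\bar\lambda^k+\rho_kh(x),\ (\bar\mu^k+\rho_kg(x))_+\big). \tag{4}$$

**Algorithm 1** Safeguarded AL method

Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, tolerances $\varepsilon_k\downarrow0$, and a nonempty bounded box $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$. For $k=1,2,\dots$, perform the following steps.

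**Step 1.** Select $(\bar\lambda^k,\bar\mu^k)\in Y$ and find $x^k$ with

$$\operatorname{dist}\big(0,\ \nabla\varphi_k(x^k)+\partial\Phi(x^k)\big)\le\varepsilon_k. \tag{5}$$

**Step 2.** Let $r_k:=\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|_\infty$. Keep $\rho_{k+1}=\rho_k$ if $k=1$ or $r_k\le\tau r_{k-1}$, and choose $\rho_{k+1}\ge\gamma\rho_k$ otherwise.

Since $|(a+b)_+-b_+|\le|a|$ for all real $a,b$, formula (4) gives the one estimate that we need:

$$\|\nabla\varphi_k(x)-\rho_kA(x)c(x)\|\le\|\nabla f(x)\|+\|A(x)\|\,\|(\bar\lambda^k,\bar\mu^k)\|. \tag{6}$$

The next result contains [2, Theorem 5].

**Theorem 2.** *Let $x^*$ be a feasible point satisfying* (H)*. Suppose that the iterates of Algorithm 1 satisfy $x^k\to_\Phi x^*$ along an infinite index set $K$. Then $\rho_k\|c(x^k)\|\to\infty$ along $K$, and* (2) *holds for every accumulation point $(\lambda,\mu)$ of the unit vectors $c(x^k)/\|c(x^k)\|$, $k\in K$ large. In particular, $x^*$ satisfies the horizon condition.*

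*Proof.* All indices are taken in $K$. By (5) and the definition of $\partial\Phi(x^k)$, there are $y^k$ and $w^k\in\widehat\partial\Phi(y^k)$ with $\|y^k-x^k\|+|\Phi(y^k)-\Phi(x^k)|\le1/k$ and $\|w^k+\nabla\varphi_k(x^k)\|\le\varepsilon_k+1$. The right-hand side of (6) is bounded along $\{x^k\}$, so

$$y^k\to_\Phi x^*,\qquad w^k\in\widehat\partial\Phi(y^k),\qquad w^k=-\rho_kA(x^k)c(x^k)+O(1). \tag{7}$$

An accumulation point of $\{w^k\}$ would lie in $\partial\Phi(x^*)=\emptyset$. Hence $\|w^k\|\to\infty$, and (7) forces $s_k:=\rho_k\|c(x^k)\|\to\infty$. Along any subsequence on which $c(x^k)/\|c(x^k)\|\to(\lambda,\mu)$, we get $w^k/s_k\to-A(x^*)(\lambda,\mu)$. By definition, this limit belongs to $\partial^\infty\Phi(x^*)$. The conditions on $\mu$ hold because $g_j(x^k)_+$ is nonnegative, and is eventually zero if $g_j(x^*)<0$. □

**Remark 1.** Like the proof in [2], this one rescales divergent subgradients, as the definition of $\partial^\infty\Phi$ suggests. However, it tracks no multiplier sequence, uses one sequence of subgradients instead of two, and needs no estimate for complementarity. It also shows what the theorem depends on: the $\rho_k$ may be arbitrary positive numbers, and $\{\varepsilon_k\}$ need only be bounded. The assumption $\Phi(x^k)\to\Phi(x^*)$ cannot be removed; see [2, Example 2].

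**Remark 2.** Under the hypotheses of Theorem 2, the iterates $x^k$, $k\in K$, are eventually infeasible. Moreover, $\rho_k\to\infty$ along $K$, since $c(x^k)\to0$. On the subsequence defining $(\lambda,\mu)$, we eventually have $\lambda_ih_i(x^k)>0$ if $\lambda_i\ne0$, and $g_j(x^k)>0$ if $\mu_j>0$. Thus the multiplier also satisfies the sign conditions that appear in the definition of $\partial^\infty$-quasinormality [10].

The same argument applies to minimizers. It gives the continuously differentiable case of [2, Theorem 2], a result deduced there from [10] for locally Lipschitz $f,g,h$.

**Corollary 1.** *Every local minimizer $x^*$ of* (P) *satisfying* (H) *satisfies the horizon condition.*

*Proof.* Take the sequence from Theorem 1. Then (7) holds with $y^k=x^k$, $\rho_k=k$, and $w^k$ the vector on the left of (3). The second paragraph of the proof of Theorem 2 uses only (H), (7) and $x^k\to x^*$, so it applies unchanged. □

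Removing the differentiability of $\Phi$ matters already for a two-variable version of [2, Example 1].

**Example 1.** *On $\mathbb R^2$, let $f(x)=x_1+x_2^2$, $\Phi(x)=x_1^{1/3}$ and $g(x)=-x_1$. The minimizer is $x^*=0$. The set $\widehat\partial\Phi(y)$ is empty if $y_1=0$ and equals $\{(\frac13|y_1|^{-2/3},0)\}$ otherwise. Hence $\partial\Phi(0)=\emptyset$, and* (H) *holds. Hypothesis* (H1) *of* [2] *fails, because $\Phi$ is differentiable at no point of the line $x_1=0$. As $\Phi$ is continuous, Theorem 2 applies to any subsequence of iterates converging to $0$. It shows that eventually $x_1^k<0$ on that subsequence, and it yields* (2) *with $\mu=1$.*

## 4 Conclusions

For continuously differentiable $f,g,h$, the stationarity test of the safeguarded AL method differs from that of the quadratic penalty method by a term that is bounded along convergent subsequences. If $x^k\to_\Phi x^*$, with $x^*$ feasible, $\Phi(x^*)$ finite and $\partial\Phi(x^*)=\emptyset$, the subgradients diverge and this term becomes negligible. The limiting directions of the constraint violation are then horizon multipliers. This proves the main theorem of [2] from the definitions, with no CQ and no differentiability of $\Phi$.
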